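# A Sharp Monotonicity Threshold for the Review Period in Stochastic Multiclass Queue Scheduling with a Persistent Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fluid models of multiclass scheduling, shortening the time between reviews can raise the optimal cost, because the review epochs fall out of step with the time at which a queue clears. Simulations suggest that randomness hides this effect in small systems but not in large ones. We study when it survives. We consider the finite-horizon Markovian problem with divisible capacity and scale $\eta\to\infty$, in the regime where the top-priority class clears and the second class stays backlogged. For review periods between $(\log\eta)^{30}/\eta$ and $\eta^{-\alpha}$, with any fixed $\alpha\in(0,1/2)$, we obtain an asymptotic formula for the derivative of the exact optimal cost. It is the sum of a damped fluid oscillation and a positive term due to safety stock. Within this range there is a sharp threshold $\delta_\eta^*=2\sqrt2\,\pi s/\sqrt{\eta\log\eta}$, where $s^2/\eta$ is the variance of the time needed to clear the top class at full capacity. Below the threshold, more frequent review strictly lowers the cost. Above it, every valley of the fluid value function reappears in the stochastic one.

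## 1. Introduction

Many service systems can reallocate capacity only on a fixed cycle. Chan et al. (2021) study nurses who move between the areas of an emergency department at shift changes, and show that the $c\mu$ rule must then be modified to limit idleness within a shift. Talpur and Sarhangian (2026) ask how the optimal cost depends on the cycle length $\delta$. In a fluid model they find that a shorter cycle is not always better. If the top-priority class can be cleared at time $\tilde\delta$, the cost has valleys at the periods $\tilde\delta/k$, for which a review coincides with that time. In their stochastic experiments the valleys are absent at small scale and start to appear as the scale grows. They leave the sensitivity analysis of the stochastic dynamic program open.

The closest stochastic results address other questions. Harrison (1998), Maglaras (2000), and Ata and Kumar (2005) choose review periods and safety stocks to obtain asymptotically optimal policies; see also Meyn (2005) on safety stocks. Krylov (1999) and Jakobsen et al. (2019) bound the loss from piecewise-constant control of a diffusion. For a fixed finite-state jump process, Zhong and Ouyang (2026) identify the first-order loss as the period tends to zero, so that periods are short compared with the time between jumps. None of these results determines whether a small change in a period containing many jumps raises or lowers the optimal cost.

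We answer this question for large Markovian systems with divisible capacity in which class 1 clears and class 2 remains backlogged through the horizon. A leading-order approximation of the cost would not be enough. Near the threshold, the valleys have depth $\eta^{-5/4+o(1)}$, while the safety stock contributes $\eta^{-3/4+o(1)}$. We therefore differentiate the stochastic dynamic program itself. The following results hold in this regime, for $(\log\eta)^{30}/\eta\le\delta\le\eta^{-\alpha}$.

- **Structure of the optimal policy.** Up to a superpolynomially small error, the problem reduces to controlling class 1 alone. The reduced problem uses full capacity while the queue is long. Afterwards, in typical states away from the end of the horizon, it steers to an explicit safety stock.
- **Sensitivity with respect to the review period.** We give an explicit asymptotic formula for the derivative of the optimal cost (Theorem 2).
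- **A sharp threshold.** The cost is strictly increasing below $(1-o(1))\delta^*_\eta$ and has a local minimum near every $\tilde\delta/k$ above $(1+o(1))\delta_\eta^*$ (Theorem 3). The threshold does not depend on the holding costs, the horizon, or the lower classes. A class-1 backlog of $n$ customers leaves an explicit constant times $\sqrt{n\log n}$ valleys.

Section 2 gives the model and the reduction. Section 3 describes the optimal policy. Sections 4 and 5 contain the sensitivity formula and the threshold, and Section 6 concludes. The proofs are in the Appendix.

### 1.1. Notation

Let $L=\log\eta$, and let $\{z\}$ be the fractional part of $z$. Limits are taken as $\eta\to\infty$ and are uniform over the stated ranges. The positive constants $C,c'$ and those implicit in $O(\cdot)$ and $\lesssim$ depend only on the model parameters and $\alpha$. The notation $\tilde O(\cdot)$ also hides a power of $L$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\eta^{-a})$ for every $a$. An event holds *w.h.p.* if its complement has negligible probability.

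## 2. Problem Description

There are $K\ge2$ classes. At scale $\eta$, class $k$ starts with $\eta x_k$ customers (an integer), has Poisson arrivals at rate $\eta\lambda_k>0$, and has holding cost rate $h_k$. At times $0,\delta,2\delta,\dots$ the controller observes the history and chooses $u\in\mathbb R_+^K$ with $\sum_ku_k=1$. Until the next review, class $k$ completes services at rate $\eta\mu_ku_k$ whenever it is nonempty. We assume $h_1\mu_1>\dots>h_K\mu_K>0$ and study
$$V_\eta(\delta)=\frac1\eta\min\mathbb E\int_0^T\sum_{k}h_kX_k(t)\,dt .$$

**Remark 1.** This is the scaled system of Talpur and Sarhangian (2026), with the divisible capacity of their fluid model in place of a fixed number of indivisible servers.

Write $\lambda=\lambda_1$, $\mu=\mu_1$, and
$$\kappa=\mu-\lambda,\qquad \tilde\delta=\frac{x_1}{\kappa},\qquad s^2=\frac{x_1(\lambda+\mu)}{\kappa^3},\qquad c=h_1-\frac{h_2\mu_2}{\mu},\qquad\gamma=\frac{h_2\mu_2}{\mu c}.$$
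The following assumption is in force throughout.

**Assumption 1.** We have $\kappa>0$, $0<\tilde\delta<T$, $x_2>0$, and $x_2+\lambda_2T>\mu_2(\kappa/\mu)(T-\tilde\delta)$.

It says that, in the fluid model under the $c\mu$ rule, class 1 clears before $T$ and class 2 stays positive on $[0,T]$. The total load may be above or below one.

### 2.1. The Associated Single-Queue Problem

Measure time in units of $1/\eta$. The rates are then $\lambda_k,\mu_k$, the period is $\Delta=\eta\delta$, and the horizon is $H=\eta T$. Let $n=\eta x_1$ and $\tau=n/\kappa$. Fix $\alpha\in(0,1/2)$ and assume from now on that
$$\tfrac12L^{30}\le\Delta\le2\eta^{1-\alpha}.$$

Consider class 1 alone, with queue length $X_t$. At each review the controller chooses the rate $\nu\in[0,\mu]$ of a Poisson process of potential services, which we call *tokens*. Let $I_t$ count the tokens lost by time $t$ because the queue was empty. For $0\le\theta\le2H$ define
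$$R(\theta,x)=\min\mathbb E\Big[\int_0^\theta(X_t+\gamma I_t)\,dt\ \Big|\ X_0=x\Big].$$
For $\theta>\Delta$, put $\theta'=\theta-\Delta$. Then $R(\theta,x)=\min_\nu Q(\theta,x,\nu)$, where
$$Q(\theta,x,\nu)=\mathbb E\Big[\int_0^\Delta(X_t+\gamma I_t)\,dt+\gamma\theta'I_\Delta+R(\theta',X_\Delta)\Big].\tag{1}$$
We write $v=\nu-\lambda$ and call $m=x-v\Delta$ the *target* of the rate $\nu$.

**Proposition 1.** *There is a number $U_\eta$, independent of $\delta$, such that $\eta^2V_\eta(\delta)=U_\eta+cR(H,n)+\mathrm{negl}$.*

## 3. Structure of the Optimal Policy

Let
$$\bar x=6\mu\Delta,\qquad b_0=\sqrt{\Delta L},\qquad\theta_0=\Delta\eta^{\alpha/8},\qquad r(\theta)=\min_yR(\theta,y).$$
The holding cost of draining fluid $y$ as fast as possible without idling is
$$f(y)=\frac{y^2}{2\kappa}+\Delta^2\psi\Big(\frac{y}{\kappa\Delta}\Big),\qquad\psi(z)=\frac\kappa2\{z\}(1-\{z\}).$$
This is the piecewise-linear interpolant of $y^2/(2\kappa)$ at the multiples of $\kappa\Delta$. Its periodic part produces the fluid valleys.

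**Proposition 2.** *For $\theta\ge\theta_0$ and $y\le\bar x$, we have $0\le r(\theta)-r(\theta')\lesssim\Delta b_0$ and*
$$-C\Delta b_0\le R(\theta,y)-r(\theta)-f(y)\le C\Delta b_0+\frac{C\Delta^2L}{1+y}.$$

Short queues require a finer description. Let $\varepsilon=L^{-1/4}$ and
$$b=b(\theta)=2\sqrt{\lambda\Delta\log(\theta/\Delta)},\qquad\mathcal Y_\theta=[0.9\,b(\theta),\ \sqrt\Delta L^2].$$
For $\theta\ge\theta_0$, $b(\theta)$ has the same order as $b_0$.

**Theorem 1.** *In the single-queue problem:*

*(i) If $\theta>\Delta$ and $x\ge4\mu\Delta$, the only optimal rate is $\mu$.*

*(ii) There is a function $\rho(\theta)=r(\theta)+O(\Delta b_0)$ such that, for $\theta\ge\theta_0$ and $x\in\mathcal Y_\theta$,*
$$R(\theta,x)=\rho(\theta)+\tfrac12\Delta x+O(\varepsilon\Delta^{3/2}),\qquad\rho(\theta)-\rho(\theta')=\Delta b+O(\varepsilon\Delta^{3/2}).\tag{2}$$
*At such a state, every optimal rate has $m=b+O(\varepsilon\sqrt\Delta)$ and $\theta\,\mathbb EI_\Delta\lesssim\varepsilon\Delta^{3/2}$.*

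The fluid policy keeps class 1 at zero. The stochastic policy keeps about $b$ customers in reserve, because a lost token delays class 2 for the rest of the horizon.

## 4. First-Order Sensitivity Analysis

**Theorem 2.** *Let Assumption 1 hold and fix $\alpha\in(0,1/2)$. For $(\log\eta)^{30}/\eta\le\delta\le\eta^{-\alpha}$, both one-sided derivatives of $V_\eta$ exist, and each satisfies, uniformly in $\delta$,*
$$\frac{V_\eta'(\delta)}{c}=-\frac{x_1}{\pi}\sum_{j\ge1}\frac1j\exp\Big(-\frac{2\pi^2j^2s^2}{\eta\delta^2}\Big)\sin\frac{2\pi j\tilde\delta}{\delta}+(1+o(1))(T-\tilde\delta)\sqrt{\frac{\lambda\log(1/\delta)}{\eta\delta}}+O\big(\sqrt{\delta\log\eta}\big).\tag{3}$$

The first term measures the effect of review timing. With $s=0$ it is the Fourier series of the fluid sawtooth $x_1(\{\tilde\delta/\delta\}-\frac12)$. Randomness in the clearing time damps each harmonic. The second term measures the effect of review frequency. It is the marginal cost of the safety stock and has no fluid counterpart.

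The proof starts from the envelope principle (Milgrom and Segal 2002), as does the fluid analysis of Talpur and Sarhangian (2026). Most of the work is in evaluating the resulting sum along the optimal stochastic trajectory.

## 5. The Monotonicity Threshold

For $\delta$ near $\eta^{-1/2}$, the second term of (3) is $\eta^{-1/4+o(1)}$. The damping factor of the first harmonic equals $\eta^{-1/4}$ at
$$\delta^*_\eta=\frac{2\sqrt2\,\pi s}{\sqrt{\eta\log\eta}}.$$

**Theorem 3.** *Let Assumption 1 hold, and fix $\xi\in(0,1)$ and $\alpha\in(0,1/2)$. For all sufficiently large $\eta$:*

*(i) $V_\eta$ is strictly increasing on $[(\log\eta)^{30}/\eta,\ (1-\xi)\delta_\eta^*]$.*

*(ii) For every integer $k$ with $(1+\xi)\delta_\eta^*\le\tilde\delta/k\le\eta^{-\alpha}$, the one-sided derivatives of $V_\eta$ are negative at $\tilde\delta/(k+\frac14)$ and positive at $\tilde\delta/(k-\frac14)$. In particular, $V_\eta$ has a local minimum between these points.*

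The threshold is smaller than the standard deviation $s/\sqrt\eta$ of the clearing time by a factor of order $\sqrt{\log\eta}$. Timing therefore still matters when the clearing time is uncertain by an unbounded number of periods.

Say that the $k$th valley *survives* if $V_\eta$ is not monotone on $[\tilde\delta/(k+\frac12),\tilde\delta/(k-\frac12)]$.

**Corollary 1.** *Under Assumption 1, the number of surviving valleys with $2\le k\le\eta/(\log\eta)^{31}$ is*
$$(1+o(1))\frac{\tilde\delta}{\delta_\eta^*}=\frac{1+o(1)}{2\pi}\sqrt{\frac{\mu-\lambda}{\mu+\lambda}\cdot\frac{n\log n}{2}},\qquad n=\eta x_1.$$

**Remark 2.** The experiments of Talpur and Sarhangian (2026) have $\lambda/\mu=0.35$ and $n=9,45,90$. The leading expression above then equals about $0.3$, $1.0$, and $1.6$, and they observe nonmonotonicity only in the last two cases. This comparison is informal, since their systems are small, use ten servers, and clear class 2.

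## 6. Conclusions

For large systems with a persistent backlog, the review period affects the optimal cost in two ways. Its alignment with the clearing time produces an oscillation, which noise damps. Its length sets the safety stock, whose cost increases with the period. Formula (3) quantifies both effects and locates the period at which dominance passes from one to the other.

Our results do not cover systems in which class 2 clears, systems with a fixed number of indivisible servers, or periods shorter than $(\log\eta)^{30}/\eta$. When class 2 clears, the price of a lost token becomes random and Proposition 1 no longer applies. We expect the same threshold in that case but have not proved it.

# Appendix: Proofs

## A.1. Preliminaries

Let $g(\theta,y)=R(\theta,y+1)-R(\theta,y)$. Feeding the same arrivals and tokens to two queues that differ by one customer gives
$$-\gamma\theta\le g(\theta,y)\le\theta.\tag{4}$$
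By (4) and Poisson tail bounds, events of negligible probability contribute negligibly to the expectations below. Statements proved for $\theta\ge\theta_0$ hold, with the same proofs, when $\theta_0$ is divided by a constant. We use this when applying them a few periods later.

Fix the initial state $x$ and the rate $\nu$ for one period. Let $Y_t$ be the number of tokens minus the number of arrivals by time $t$, and let $W_t=x-Y_t$. Then
$$I_t=\big(\max_{u\le t}Y_u-x\big)^+,\qquad X_t=W_t+I_t.$$
Let $A$ be the generator of $X$ and $\bar A$ that of $W$. We use five standard facts.

**(F1) Fluctuations.** The variable $N=\sup_{t\le\Delta}|Y_t-vt|$ satisfies $\mathbb EN\lesssim\sqrt\Delta$ and $\mathbb P(N>z\sqrt\Delta)\le2e^{-c'z^2}$ for $0<z\le\sqrt\Delta$. Moreover,
$$|X_t-(x-vt)^+|\le2N,\qquad|I_t-(vt-x)^+|\le N.$$
Since $X_t+I_t\ge|W_t|$, for $0<\ell\le\Delta$ we have
$$x+|x-v\ell|\lesssim\frac1\ell\int_0^\ell|x-vt|\,dt\lesssim\frac1\ell\,\mathbb E\int_0^\ell(X_t+\gamma I_t)\,dt.\tag{5}$$
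For $\beta>0$ and $\Lambda(\beta)=\nu(e^\beta-1)+\lambda(e^{-\beta}-1)$, Doob's inequality gives
$$\mathbb EI_\Delta\le\beta^{-1}\exp\big(-\beta x+\Delta\Lambda(\beta)^+\big).\tag{6}$$

**(F2) Local limit theorem.** Let $\Delta/L\le t\le\Delta$. Then $\sup_y\mathbb P(Y_t=y)\lesssim t^{-1/2}$, and for $|y-vt|\le\sqrt tL^3$,
$$\mathbb P(Y_t=y)=\frac{1+o(1)}{\sqrt{2\pi(\lambda+\nu)t}}\exp\Big(-\frac{(y-vt)^2}{2(\lambda+\nu)t}\Big).$$
To see this, tilt $Y_t$ to have mean $y$ and apply the ordinary local limit theorem (Petrov 1975). The cubic correction to the exponent is $O(L^9/\sqrt t)=o(1)$. If $|v|\lesssim L^2/\sqrt\Delta$, we may replace $\lambda+\nu$ by $2\lambda$.

**(F3) Reflection.** For $\nu>0$ and integers $y\ge1$, the transient law of the M/M/1 queue (Asmussen 2003) is
$$\mathbb P(X_t<y)=\mathbb P(Y_t>x-y)-(\lambda/\nu)^y\,\mathbb P(Y_t>x+y).\tag{7}$$
In particular, tokens are lost at rate
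$$\iota(t):=\nu\mathbb P(X_t=0)=\nu\mathbb P(Y_t\ge x)-\lambda\mathbb P(Y_t\ge x+2).\tag{8}$$

**(F4) Differentiation.** For a functional $\Phi$ of the period, $\partial_\nu\mathbb E\Phi$ is the integral over $t\in[0,\Delta]$ of the expected change caused by an extra token at $t$ (Last and Penrose 2017). For $\nu>0$ it also equals $\mathbb E[\Phi\,(S-\nu\Delta)]/\nu$, where $S$ is the number of tokens.

Let $\zeta=\sup\{t\le\Delta:X_t=0\}$, with $\sup\emptyset=0$. An extra token before $\zeta$ raises $I_\Delta$ by one and leaves $X_\Delta$ unchanged. An extra token after $\zeta$ lowers $X_\Delta$ by one and leaves $I_\Delta$ unchanged. Differentiating $\mathbb EI_\Delta=\int_0^\Delta\iota(t)\,dt$ and using
$$x\mathbb P(Y_t=x)=t\big[\nu\mathbb P(Y_t=x-1)-\lambda\mathbb P(Y_t=x+1)\big],$$
we get
$$\partial_\nu\mathbb EI_\Delta=\mathbb E\zeta=\int_0^\Delta\big[\mathbb P(Y_t\ge x)+x\mathbb P(Y_t=x)\big]dt.\tag{9}$$
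Finally, let $\Phi_t$ be a fixed function, of polynomial size, of the sequence of event types up to time $t$. Differentiating the Poisson law of the number of events gives
$$\big|\partial_t\mathbb E\Phi_t\big|_{t=\Delta}\lesssim L\Delta^{-1/2}\,\mathbb E|\Phi_\Delta|+\mathrm{negl}.\tag{10}$$

**(F5) Summation by parts.** Suppose $Z$ is a Poisson variable $P$ with mean $a=\lambda t$, where $t\ge\Delta/2$, plus an independent integer variable. For $\chi:\mathbb Z\to\mathbb R$ of polynomial growth,
$$\mathbb E\bar A\chi(Z)=\mathbb E[\chi(Z-1)\,\Xi],\qquad\Xi=\lambda\frac{(P-a)^2-P}{a^2}-v\frac{P-a}{a}.$$
Here $\mathbb E|\Xi|\lesssim t^{-1}+|v|t^{-1/2}$, and $|\Xi|\lesssim L^2(t^{-1}+|v|t^{-1/2})$ w.h.p.

## A.2. Section 3 Proofs

We first improve the upper bound in (4).

**Lemma 1.** *For all $\theta$, $y\ge0$, and $1\le j\le\kappa\Delta$, we have $R(\theta,y+j)-R(\theta,y)\lesssim(y+\Delta)(j+L^2)$.*

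*Proof.* Let $\omega(0)=0$ and $\omega(j)=j+L^2$ for $j\ge1$. Put $C_*=2/\min(\kappa,\lambda)$. We show by induction on the number of periods that
$$R(\theta,y+j)-R(\theta,y)\le C_*(y+j+16\lambda\Delta)\,\omega(j).$$
For $\theta\le\Delta$ this follows from (4). Otherwise, let $X$ start at $y$ with its optimal rate $\nu$. We couple it to a queue $X'$ that starts at $y+j$.

*Case 1: $v\ge\kappa/2$.* Use the same arrivals and tokens. Then $I'\le I$, the gap never grows, and the gap vanishes by the time $\sigma$ at which $X'$ first empties. The cost difference is at most
$$j\,\mathbb E(\sigma\wedge\Delta)+C_*\omega(j)\,\mathbb E[X'_{\sigma\wedge\Delta}+16\lambda\Delta].$$
The claim follows because $\mathbb EX'_{\sigma\wedge\Delta}\le y+j-\frac\kappa2\mathbb E(\sigma\wedge\Delta)$.

*Case 2: $v<\kappa/2$ and $j\ge L^2$.* Use the same arrivals and tokens, and give $X'$ extra tokens at rate $j/(2\Delta)\le\kappa/2$. W.h.p. their number $P$ lies in $[j/3,j]$. On this event $I'\le I$, $X'\le X+j$, and
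$$X'_\Delta+I_\Delta-I'_\Delta=X_\Delta+j',\qquad j'=j-P.$$
By (4),
$$\gamma\theta'I'_\Delta+R(\theta',X'_\Delta)\le\gamma\theta'I_\Delta+R(\theta',X_\Delta+j').$$
Also $\omega(j')\le\frac56\omega(j)$.

*Case 3: $v<\kappa/2$ and $j<L^2$.* Use the same tokens, with independent arrivals until the queues meet and the same arrivals afterwards. Then $I'\le I$. The gap is dominated by a symmetric random walk started at $j$ and absorbed at zero, so its mean is at most $j$. Its final value $j'$ satisfies $\mathbb P(j'>0)\lesssim j/\sqrt\Delta$, and $j'\le\kappa\Delta$ w.h.p. Hence $\mathbb E\omega(j')\le j+o(1)\le\frac56\omega(j)$.

In Cases 2 and 3, $X_\Delta+j'\le y+j+2\lambda\Delta$ w.h.p. The cost difference is therefore at most
$$j\Delta+\tfrac56C_*(y+j+18\lambda\Delta)\,\omega(j)+\mathrm{negl},$$
with an error uniform in $y$ by (4). Since $C_*\lambda\ge2$, this closes the induction. ∎

*Proof of Proposition 2.* Let $B=C_0b_0$, with $C_0$ so large that $\mathbb P(2N>B)\le\eta^{-10}$. Events this rare change costs by $o(1)$. Outside them, a period with $\min(x,m)\ge B$ loses no token and ends within $B$ of its target. Let $a(\theta)=\max_{B\le y\le3B}R(\theta,y)$. Using the target $2B$ gives
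$$a(\theta+\Delta)\le a(\theta)+3\Delta B.$$
We claim that
$$a(\theta+\Delta)\le r(\theta)+C\Delta B.\tag{11}$$
For $\theta\le\Delta$, this follows by using $\nu=\lambda$. For $\theta>\Delta$, let $y$ attain $r(\theta)$. By (5), there is a constant $M\ge1$ such that any period starting above $MB$ costs at least $3\Delta B$.

If $y>MB$, then $r(\theta)\ge r(\theta')+3\Delta B$, so $a(\theta+\Delta)-r(\theta)\le a(\theta)-r(\theta')$. If $y\le MB$, use the target $(M+1)B$ from a state in $[B,3B]$. The period ends at least at $y$ and within $O(B)$ of it, so Lemma 1 gives (11) directly. This proves (11) by induction. Since $R$ is nondecreasing in $\theta$, the bound on $r(\theta)-r(\theta')$ follows.

With $y^-=(y-\kappa\Delta)^+$, we have
$$f(y)=\tfrac12\Delta(y+y^-)+f(y^-).\tag{12}$$
From $y\in[B,\bar x]$, use the target $\max(x-\kappa\Delta,2B)$ at each successive state $x$. The queue enters $[B,3B]$ within a bounded number of periods, and its value after $i$ periods is at most $(y-i\kappa\Delta)^++CB$. By (11) and (12),
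$$R(\theta,y)\le r(\theta)+f(y)+C\Delta B.$$

From $y<B$, first use $\nu=(\lambda-C_1L/(1+y))^+$. For $C_1$ large, the gambler's ruin formula gives $\mathbb EI_\Delta\le\sum_{i\ge1}(\nu/\lambda)^{y+i}\le\eta^{-10}$, and
$$2B\le m\le B+\Delta\min\big(\lambda,\ C_1L/(1+y)\big).$$
Now apply the previous case and use $f(z)\lesssim\Delta z$ for $z\le\bar x$. This proves the upper bound.

For the lower bound, note that when $\gamma\theta'\ge\Delta/2$, the first two terms of (1) total at least
$$\tfrac12\Delta(x+m)+\tfrac12\Delta\,\mathbb EI_\Delta=\tfrac12\Delta(x+\mathbb EX_\Delta).\tag{13}$$
Sum this over $k=\lceil\bar x/(\kappa\Delta)\rceil$ periods and use $\mathbb EX_{i\Delta}\ge(y-i\kappa\Delta)^+$. By (12), $R(\theta,y)\ge f(y)+r(\theta-k\Delta)$, which suffices. ∎

*Proof of Theorem 1(i).* If $x\ge2\mu\Delta$, the queue stays positive during the period w.h.p. By (F4), for every $\nu$,
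$$\partial_\nu Q=-\tfrac12\Delta^2-\Delta\,\mathbb Eg(\theta',X_\Delta-1)+\mathrm{negl},\tag{14}$$
and similarly
$$Q(\theta,x,\nu)-Q(\theta,x-1,\nu)=\Delta+\mathbb Eg(\theta',X_\Delta-1)+\mathrm{negl}.$$
We claim that $g(\theta,x-1)\ge-1$ for all $x\ge2\mu\Delta$. For $\theta\le\Delta$, this holds because no token is lost w.h.p. For $\theta>\Delta$, let $\nu$ be optimal at $x$, so that the last display is a lower bound for $g(\theta,x-1)$. If $\nu>0$, then $\partial_\nu Q\le0$, and (14) makes that bound at least $\Delta/2-\mathrm{negl}$. If $\nu=0$, then $X_\Delta\ge x$, and the claim follows by induction.

If $x\ge4\mu\Delta$, then $X_\Delta\ge2\mu\Delta$ w.h.p., so (14) is negative for every $\nu$. ∎

It follows that, once the optimally controlled queue is at most $\bar x$ at a review, it is at most $\bar x$ at all later reviews w.h.p.

Call $x$ *regular* if $\sqrt\Delta\le x\le\sqrt\Delta L^2$. Call $(x,\nu)$ *tame* if $x$ is regular and $b-\varepsilon\sqrt\Delta\le m\le\sqrt\Delta L^{3/2}$. A tame pair has $|v|\le L^2/\sqrt\Delta$.

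**Lemma 2.** *Let $\theta\ge\theta_0$ and $x\le\bar x$, and let $\nu$ be optimal.*

*(a) $\mathbb P(\zeta\ge t)\lesssim\Delta^2L^2/(t\theta)$ for $\Delta/L^3\le t\le\Delta$.*

*(b) $\mathbb P(Y_\Delta\ge x)\lesssim L^2\Delta/\theta$, $m>0$, and $\mathbb P(X_\Delta<\sqrt\Delta)\le\eta^{o(1)}\Delta/\theta$.*

*(c) $m\le(x-\kappa\Delta)^++Cb_0+C\Delta L/(1+x)$.*

*(d) If $x$ is regular, then $(x,\nu)$ is tame.*

*Proof.* (a) If $\nu=0$, the probability is at most $e^{-\lambda t}$. Otherwise, (F4) and Lemma 1 with $j=1$ give
$$0\ge\partial_\nu Q\ge\gamma\theta'\,\mathbb E\zeta-C\Delta^2L^2.$$
Apply Markov's inequality.

(b) Let $a_1,a_2$ be the increments of $Y$ over the two halves of the period. Let $M_1,M_2$ be the maxima of the two increment paths. If $Y_\Delta\ge x$, then $a_1+a_2\ge0$, so $a_1+M_2\ge M_1$ or $a_2+M_1\ge M_2$. Thus either the path, or the path with its halves exchanged, attains its maximum in the second half. At that time its queue is empty. The exchange preserves the law, so
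$$\mathbb P(Y_\Delta\ge x)\le2\,\mathbb P(\zeta\ge\Delta/2)\lesssim L^2\Delta/\theta.$$
The event on the left is $\{Y_\Delta-v\Delta\ge m\}$. By (F2), $m>0$ and
$$m^2\ge2(\lambda+\nu)\Delta\big(\log(\theta/\Delta)-C\log L\big).\tag{15}$$
Since $X_\Delta\ge W_\Delta$, the last assertion follows from (15) and (F2). Shifting the Gaussian tail by $\sqrt\Delta$ changes the resulting bound by a factor $e^{O(\sqrt L)}$.

(c) By (13), Proposition 2, and Jensen's inequality,
$$R(\theta,x)\ge\tfrac12\Delta(x+m)+f(x^-)+r(\theta)-C\Delta b_0.$$
Compare this with the upper bound of Proposition 2, using (12).

(d) Parts (b) and (c) give $0<m\lesssim\sqrt\Delta L$, so $|v|\le L^2/\sqrt\Delta$. Then (15) gives $m\ge b-C\sqrt{\Delta/L}\,\log L\ge b-\varepsilon\sqrt\Delta$. ∎

For any tame pair, let $Z$ be any of $X_\Delta$, $|W_\Delta|$, $|W_\Delta-1|$. Then $Z\le\sqrt\Delta L^2$ w.h.p., and
$$\mathbb P(Z\notin\mathcal Y_{\theta'})\le\eta^{-c'},\qquad\mathbb E\Big[\frac{\Delta^2L}{1+Z};\,Z<\sqrt\Delta\Big]\le\eta^{o(1)}\frac{\Delta^{5/2}}{\theta}.\tag{16}$$
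The first two assertions follow from (F1). For the last, (F2) gives $\mathbb P(Y_\Delta\ge x)\le\eta^{o(1)}\Delta/\theta$ and $\mathbb P(Y_\Delta=x+j)\le\eta^{o(1)}\sqrt\Delta/\theta$ for $|j|\le2\sqrt\Delta$. Using (7) and $1-(\lambda/\nu)^y\lesssim y|v|$, we obtain $\mathbb P(Z<y)\le\eta^{o(1)}y\sqrt\Delta/\theta$ for $1\le y\le\sqrt\Delta+1$. Now sum over dyadic ranges of $Z$.

*Proof of Theorem 1(ii).* Let $x\in\mathcal Y_\theta$ and $m_0=b+\varepsilon\sqrt\Delta$. For the target $m_0$, take $\beta=m_0/(2\lambda\Delta)$ in (6). Then $\Delta\Lambda(\beta)=\beta(x-m_0/2)+o(1)>0$, and so
$$\theta\,\mathbb EI_\Delta\lesssim\theta\sqrt\Delta\,e^{-m_0^2/(4\lambda\Delta)}\le\Delta^{3/2}e^{-c'L^{1/4}}\lesssim\varepsilon\Delta^{3/2}.\tag{17}$$
Higher targets lose fewer tokens, so the bound $\theta\,\mathbb EI_\Delta\lesssim\varepsilon\Delta^{3/2}$ holds for all $m\ge m_0$.

Take a second state $x'\in\mathcal Y_\theta$, with optimal rate $\nu'$, target $m'$, and processes $X',I',W'$. From $x$, use the target $m'+2\varepsilon\sqrt\Delta$, which is at least $m_0$ by Lemma 2(d). Couple the queues with the same arrivals and nested token processes.

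The token counts differ by a Poisson variable with mean $O(\sqrt\Delta L^2)$, whose fluctuation is $O(\Delta^{1/4}L^2)$ w.h.p. Hence $j=W_\Delta-W'_\Delta$ lies in $[\varepsilon\sqrt\Delta,3\varepsilon\sqrt\Delta]$ w.h.p. Since $X_\Delta=X'_\Delta+j+I_\Delta-I'_\Delta$, (4) and Lemma 1 give
$$R(\theta',X_\Delta)\le R(\theta',X'_\Delta)+\gamma\theta'I'_\Delta+\theta'I_\Delta+C\varepsilon\Delta^{3/2}.$$
The expected holding cost of a period is $\frac12\Delta(x+m)+\int_0^\Delta\mathbb EI_t\,dt$. Together with (17), this yields
$$R(\theta,x)\le R(\theta,x')+\tfrac12\Delta(x-x')+C\varepsilon\Delta^{3/2}.$$
Exchanging $x$ and $x'$ proves the first part of (2), with $\rho(\theta)=R(\theta,\lceil b\rceil)-\frac12\Delta\lceil b\rceil$. Proposition 2 gives $\rho=r+O(\Delta b_0)$.

Define
$$\varphi(y)=R(\theta',y)-\rho(\theta')-\tfrac12\Delta y.$$
For $y\le\sqrt\Delta L^2$, Proposition 2 gives
$$|\varphi(y)|\lesssim\Delta b_0+\Delta^2L/(1+y).\tag{18}$$
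By what we just proved and (16), for every tame pair,
$$\sup_{\mathcal Y_{\theta'}}|\varphi|\lesssim\varepsilon\Delta^{3/2},\qquad\mathbb E\big[|\varphi(Z)|;\,Z\notin\mathcal Y_{\theta'}\big]\le\eta^{-c'}\Delta^{3/2}.\tag{19}$$
Substituting into (1),
$$Q(\theta,x,\nu)=\tfrac12\Delta x+\Delta m+\rho(\theta')+J+\mathbb E\varphi(X_\Delta),\tag{20}$$
where
$$J=\big(\gamma\theta'+\tfrac12\Delta\big)\mathbb EI_\Delta+(1+\gamma)\int_0^\Delta\mathbb EI_t\,dt\ge0.$$
Compare the optimal rate with the target $m_0$. Both pairs are tame, so (17), (19), and (20) give $\Delta m+J\le\Delta b+C\varepsilon\Delta^{3/2}$. We also have $m\ge b-\varepsilon\sqrt\Delta$. The bounds on $m$ and $\mathbb EI_\Delta$ follow, and (20) then gives the second part of (2). ∎

## A.3. Proof of Proposition 1

Under any policy, $\mathbb EX_k(t)\ge\eta x_k+\lambda_kt-\mu_k\mathbb E\int_0^tu_k$ for $k\ge2$. Also,
$$\sum_{k\ge2}h_k\mu_ku_k\le h_2\mu_2(1-u_1),\qquad\mu\,\mathbb E\int_0^tu_1=n+\lambda t-\mathbb EX_t+\mathbb EI_t.$$
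Hence the expected cost rate is at least $c\,\mathbb E[X_t+\gamma I_t]$ plus a deterministic function of $t$ that does not involve $\Delta$. Let $U_\eta$ be the integral of that function over $[0,H]$. Then $\eta^2V_\eta\ge U_\eta+cR(H,n)$.

Conversely, control class 1 optimally for the single-queue problem and give the remaining capacity to class 2. The only slack in the inequalities above is the idleness of class 2. By Theorem 1(i), w.h.p. $X_t\le(n-\kappa t)^++o(\eta)$ for all $t\le H$. Poisson concentration then gives, w.h.p.,
$$X_2(t)\ge\eta x_2+\lambda_2t-\mu_2(\kappa/\mu)(t-\tau)^+-o(\eta).$$
The main term is concave in $t$. By Assumption 1, it is at least $c'\eta$ at both $0$ and $H$. Thus class 2 never empties w.h.p. ∎

## A.4. Section 4 Proofs

Fix an optimal rate at each $(\theta,x)$. Under this policy, started at $(\theta,x)$ with $\theta>\Delta$, define
$$F(\theta,x)=\mathbb E[X_\theta+\gamma I_\theta],\qquad d(\theta,x)=\mathbb EX_\Delta+\gamma\theta'\iota(\Delta)+\mathbb E\big[AR(\theta',\cdot)(X_\Delta)\big],$$
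$$G(\theta,x)=d(\theta,x)+\gamma\,\mathbb EI_\Delta-F(\theta,x).$$
With the decision rules fixed, lengthening the first period changes the cost at rate $d+\gamma\mathbb EI_\Delta$. Shortening the last period to restore the horizon changes it at rate $-F$. Thus $G$ is the net effect of lengthening one period.

**Lemma 3.** *For $\theta_0\le\theta\le H$ and $x\le\bar x$, we have $F(\theta,x)\lesssim b_0+\Delta L/(1+x)$. If $|x-b|\le\varepsilon b$, then $F(\theta,x)=(1+o(1))b$.*

*Proof.* Let $t_*$ be the review with $\theta_*=\theta-t_*\in(2\Delta,3\Delta]$. Put
$$F_*=\gamma\,\mathbb EI_{t_*},\qquad z=\frac1\Delta\int_{\theta-2\Delta}^\theta\mathbb E\big[X_t+\gamma(I_t-I_{t_*})\big]dt.$$
The period $[t_*+\Delta,t_*+2\Delta]$ lies in the range of integration. By (5) and (F1),
$$\mathbb E[X_{t_*+2\Delta}+I_{t_*+2\Delta}-I_{t_*}]\lesssim z+\sqrt\Delta.$$
If the last period has length $\ell$ and starts at $y$, its optimal cost is $O(\ell(y+\sqrt\Delta))$, by comparison with $\nu=\lambda$. Applying (5) and (F1) to that period gives
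$$0\le F-F_*\lesssim z+\sqrt\Delta.\tag{21}$$
Stopping the policy early shows that
$$\int_{\theta-j\Delta}^\theta\mathbb E[X_t+\gamma I_t]\,dt\le R(\theta,x)-R(\theta-j\Delta,x).\tag{22}$$
Take $j=3$ and use Proposition 2 and (5). Then $F_*$, $z$, and $\mathbb EX_{t_*}$ are all $O(b_0+\Delta L/(1+x))$. With (21), this proves the first assertion.

Now let $|x-b|\le\varepsilon b$. By (22) with $j=2$ and (2),
$$2F_*+z\le(2+o(1))b.$$
For a lower bound on $F_*$, let $j=\lceil L^{1/4}\rceil$. In the problem with horizon $\theta+j\Delta$, follow the present policy until $t_*$ and continue optimally. By (2),
$$(1+o(1))j\Delta b=R(\theta+j\Delta,x)-R(\theta,x)\le j\Delta F_*+\mathbb ER(\theta_*+j\Delta,X_{t_*}).$$
From $y\le\bar x$, one can use the deterministic rates that drain the fluid at cost $f(y)$, followed by $\nu=\lambda$. The noise has mean size $O(\sqrt{j\Delta})$, so $R(\theta_*+j\Delta,y)\lesssim\Delta y+(j\Delta)^{3/2}$. Since $\mathbb EX_{t_*}\lesssim b_0$,
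$$F_*\ge(1-o(1))b-C\big(b_0/j+\sqrt{j\Delta}\big)=(1-o(1))b.$$
Hence $F_*=(1+o(1))b$ and $z=o(b)$. Conclude with (21). ∎

**Lemma 4.** *Let $\theta_0\le\theta\le H$.*

*(a) If $x\le\bar x$, then $G=\tilde O(\Delta)$.*

*(b) If $x$ is regular, then $G=\tilde O(\sqrt\Delta)+O(\eta^{o(1)}\Delta^2/\theta)$.*

*(c) If $|x-b|\le\varepsilon b$, then $G=\frac12b+o(b)+O(\eta^{o(1)}\Delta^2/\theta)$.*

*Proof.* Lemma 3 controls $F$ and $\gamma\mathbb EI_\Delta\le F$. In (c), Theorem 1(ii) also gives $\mathbb EI_\Delta=o(b)$. It remains to estimate $d$.

(a) We have $\mathbb EX_\Delta\lesssim\Delta$, and $\theta\iota(\Delta)\lesssim\Delta L^2$ by Lemma 2(a). Let
$$\chi(y)=R(\theta',|y|)-r(\theta')-f(m),\qquad Z=X_{\Delta/2}-(Y_\Delta-Y_{\Delta/2}).$$
The quantities $AR(\theta',\cdot)(X_\Delta)$ and $\bar A\chi(Z)$ agree on $\{\zeta<\Delta/2\}$, and both are $O(\theta)$ by (4). By Lemma 2(a), their means differ by $O(\Delta L^2)$.

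Since $m>0$, (F1) gives $|Z-m|\le2N$. By (F2), $\mathbb P(Z=y)\lesssim\Delta^{-1/2}$. Proposition 2 therefore yields
$$\mathbb E|\chi(Z-1)|\lesssim\mathbb E\Big[\Delta|Z-m|+\Delta b_0+\frac{\Delta^2L}{1+|Z-1|}\Big]=\tilde O(\Delta^{3/2}).$$
By (F5), $\mathbb E\bar A\chi(Z)=\tilde O(\Delta)$.

(b) The optimal pair is tame. With $\varphi$ as in (18),
$$d=m+\mathbb EI_\Delta+\tfrac12(m-x)+\big(\gamma\theta'+\tfrac12\Delta\big)\iota(\Delta)+\partial_t\mathbb E\varphi(X_t)\big|_{t=\Delta}.\tag{23}$$
Write $\varphi(X_t)=\varphi(|W_t|)+\Phi_t$. By (F5) and (19), the first summand contributes $O(\varepsilon(\sqrt\Delta+|x-m|))$ to the derivative.

The second summand vanishes unless $I_t>0$. Since $x\ge\sqrt\Delta$ and $|v|\le L^2/\sqrt\Delta$, w.h.p. the queue does not empty before time $\Delta/L^3$. Lemma 2(a) then gives $\mathbb P(I_\Delta>0)=\tilde O(\Delta/\theta)$. By (16) and (18), $\mathbb E|\Phi_\Delta|\le\eta^{o(1)}\Delta^{5/2}/\theta$. Applying (10), we obtain
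$$\partial_t\mathbb E\varphi(X_t)\big|_{t=\Delta}=O\big(\varepsilon(\sqrt\Delta+|x-m|)\big)+O(\eta^{o(1)}\Delta^2/\theta).\tag{24}$$
Finally, (8), (F2), and Lemma 2(b) give
$$\iota(\Delta)=v\,\mathbb P(Y_\Delta\ge x)+\lambda\,\mathbb P(x\le Y_\Delta\le x+1)=\tilde O(\sqrt\Delta/\theta).\tag{25}$$
This proves (b).

(c) Now $x$ and $m$ both equal $(1+o(1))b$. The optimal rate is interior, so differentiating (20) with (F4) gives
$$0=-\Delta^2+(1+o(1))\gamma\theta\,\mathbb E\zeta+\mathbb E[\varphi(X_\Delta)(S-\nu\Delta)]/\nu.$$
The last term is $o(\Delta^2)$ by (19). Therefore
$$\gamma\theta\,\mathbb E\zeta=(1+o(1))\Delta^2.\tag{26}$$

Let $p=\mathbb P(Y_\Delta=x)$, so $p\ge\eta^{-C}$. Times $t<\Delta/L$ contribute negligibly to (9). For larger $t$, (F2) gives $\mathbb P(Y_t\ge x)\lesssim(\Delta/b)\mathbb P(Y_t=x)+\mathrm{negl}$ and
$$\mathbb P(Y_t=x)=(1+o(1))\,p\sqrt{\frac\Delta t}\exp\Big(-\frac{\Delta-t}{4\lambda}\Big(\frac{x^2}{t\Delta}-v^2\Big)\Big).$$
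Here $v=o(b/\Delta)$ and $b^2/\Delta\to\infty$. Laplace's method at $t=\Delta$ in (9) yields
$$\mathbb E\zeta=(1+o(1))\,4\lambda\Delta^2p/b.$$
The identity in (25) gives $\iota(\Delta)=(1+o(1))2\lambda p$. Combining these with (26), we find $\gamma\theta\iota(\Delta)=(1+o(1))b/2$. Thus (23) and (24) give $d=\frac32b+o(b)+O(\eta^{o(1)}\Delta^2/\theta)$. Subtract $F=(1+o(1))b$. ∎

*Proof of Theorem 2.* Let $t_i=i\Delta$, $\theta_i=H-t_i$ for $i\geq 1$, and $G_i=G(H-t_i,X_{t_i})$ for $i\ge0$, along the optimal trajectory from $(H,n)$. Keep the decision rule for each period index fixed and vary $\Delta$. The derivative of the cost is
$$D(\Delta)=\sum_{i\ge0:\ t_{i+1}<H}\mathbb EG_i.$$
The charges for tokens lost before $t_i$ cancel between the lengthening and the shortening. We estimate $D$ and then transfer the result to $V_\eta$.

Put $\bar b=2\sqrt{\lambda\Delta\log(\eta/\Delta)}$ and $w=\sqrt\eta L+C_2\Delta$, with $C_2$ large. Call a quantity *small* if it is $o(\eta\bar b/\Delta)+O(\sqrt\eta\,b_0)$. Because $\eta\bar b/\Delta+\sqrt\eta\,b_0\gtrsim\eta^{3/4}$ and $\Delta\le2\eta^{1-\alpha}$, both $\tilde O(w)$ and $O(\Delta\eta^{\alpha/4})$ are small.

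**Step 1: the draining phase.** Let $\sigma$ be the first index with $X_{t_\sigma}\le\bar x$. Until then the rate is $\mu$. W.h.p., $|t_\sigma-\tau|<w$ and $X_{t_\sigma}\ge5\mu\Delta$.

For $x\ge5\mu\Delta$, Theorem 1(i) gives $R(\theta,\cdot)=Q(\theta,\cdot,\mu)$ at $x$ and $x\pm1$. The generator commutes with its semigroup, so
$$d(\theta,x)=x+AR(\theta,\cdot)(x)+\mathrm{negl}.\tag{27}$$
For $x>\bar x$, the definition of $d$ and (27) then give $d(\theta,x)=\mathbb Ed(\theta',X_\Delta)+\mathrm{negl}$. The same relation holds for $F$. Thus $G_{i\wedge\sigma}$ is a martingale up to negligible errors.

In particular, $\mathbb EG_i=G(H,n)+\mathrm{negl}$ for $t_i\le\tau-w$. Together with Lemma 4(a), the martingale property also gives $\mathbb EG_i=\tilde O(\Delta)$ for $\tau-w<t_i\le\tau+2w$. These last indices contribute $\tilde O(w)$, which is small.

**Step 2: the safety-stock phase.** Let $t_i>\tau+2w$ and $H-t_i\ge\theta_0$. W.h.p. at least $C_2$ periods have elapsed since $t_\sigma$. By Lemma 2(b), the queue is at least $\sqrt\Delta$ at each of a fixed number of the most recent reviews, except with probability $\eta^{o(1)}\Delta/\theta_i$.

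From any such state $x$, Lemma 2(c) and (F1) bound the next state by $(x-\kappa\Delta)^++C\sqrt\Delta L$ w.h.p. A bounded number of these steps reaches a regular state. Hence
$$\mathbb P(X_{t_i}\text{ is not regular})\le\eta^{o(1)}\Delta/\theta_i,\tag{28}$$
and the same holds at the two preceding reviews. From a regular state, the queue enters $\mathcal Y_{\theta'}$ except with probability $\eta^{-c'}$, by (16). Theorem 1(ii) and (F1) then give
$$\mathbb P\big(|X_{t_i}-b(\theta_i)|>\varepsilon b(\theta_i)\big)\le e^{-c'\sqrt L}.\tag{29}$$
The three parts of Lemma 4 now yield
$$\mathbb EG_i=\tfrac12b(\theta_i)+o(b_0)+O(\eta^{o(1)}\Delta^2/\theta_i).$$
The last terms sum to $O(\eta^{o(1)}\Delta)$. These indices therefore contribute $(H-\tau)\bar b/(2\Delta)$ plus a small quantity.

For $H-t_i<\theta_0$, (4) gives $|\mathbb EG_i|\lesssim\theta_0$. These indices contribute $O(\theta_0^2/\Delta)=O(\Delta\eta^{\alpha/4})$, which is small.

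**Step 3: the value of $G(H,n)$.** Let $i$ be the first index treated in Step 2. Then
$$F(H,n)=\mathbb EF(\theta_i,X_{t_i})+\gamma\,\mathbb EI_{t_i}.$$
By Proposition 2, a period starting at $x\le\bar x$ has $\gamma\theta'\mathbb EI_\Delta\le R(\theta,x)-r(\theta')\lesssim\Delta^2L$. Hence $\mathbb EI_{t_i}\lesssim w\Delta L/\eta$. By Lemma 3, (28), and (29),
$$F(H,n)=(1+o(1))\bar b+O(\Delta b_0/\sqrt\eta).\tag{30}$$

To compute $d(H,n)$, let $\tau_y$ be the time needed to empty a queue of $y$ customers at rate $\mu$. Put
$$\Psi(y)=\frac{y^2}{2\kappa}+\frac{(\lambda+\mu)y}{2\kappa^2}.$$
At rate $\mu$ we have $A\Psi(y)=-y$ for $y\ge1$. Let $\bar\rho$ interpolate $\rho$ linearly between the points $\theta_j\ge(H-\tau)/2$, $j\ge1$, and extend it to $\mathbb R$ with slope $\bar b$. By (2), $\bar\rho'=(1+o(1))\bar b$. Define
$$\Gamma(t)=\Delta^2\psi(t/\Delta)+\bar\rho(H-t).$$
This function has Lipschitz constant $O(\Delta)$.

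Let $t^\circ$ be the review nearest $\tau/2$. Start there from a state $y=n/2+O(w)$, and define $\sigma$ as before. Optional stopping and Proposition 2 give
$$R(H-t^\circ,y)-\Psi(y)=\mathbb E\big[R(\theta_\sigma,X_{t_\sigma})-\Psi(X_{t_\sigma})\big]+\mathrm{negl}=\mathbb E\Gamma\big(t_\sigma+X_{t_\sigma}/\kappa\big)+O(\Delta b_0).$$
Here we used that $t_\sigma/\Delta$ is an integer and $X_{t_\sigma}$ is of order $\Delta$. If service continued at rate $\mu$, the emptying time would differ from $t_\sigma+X_{t_\sigma}/\kappa$ by $O(\sqrt\Delta)$ in mean absolute value. Therefore
$$R(H-t^\circ,y)=\Psi(y)+\mathbb E\Gamma(t^\circ+\tau_y)+e(y),\qquad|e(y)|\lesssim\Delta b_0.$$

The backward equation for $\tau_y$ gives $A\big[\mathbb E\Gamma(t^\circ+\tau_\cdot)\big](y)=-\mathbb E\Gamma'(t^\circ+\tau_y)$. Up to time $t^\circ$ the queue is a free walk w.h.p., so (F5) gives $|\mathbb EAe(X_{t^\circ})|\lesssim\Delta b_0/\sqrt\eta$. By (27) and the martingale property of $d$,
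$$d(H,n)=-\mathbb E\Gamma'(\tau_n)+O(\Delta b_0/\sqrt\eta).$$
Now $-\Gamma'(t)=\kappa\Delta(\{t/\Delta\}-\frac12)+(1+o(1))\bar b$. Subtracting (30), we get
$$G(H,n)=\kappa\Delta\Sigma+o(\bar b)+O(\Delta b_0/\sqrt\eta),\qquad\Sigma=\mathbb E\{\tau_n/\Delta\}-\tfrac12.$$
There are $(\tau+O(w))/\Delta$ indices with $t_i\le\tau-w$. Steps 1–3 therefore give
$$D(\Delta)=n\Sigma+\frac{(H-\tau)\bar b}{2\Delta}+\text{small}.\tag{31}$$

**Step 4: the clearing time.** The variable $\tau_n$ is a sum of $n$ independent M/M/1 busy periods. It has mean $\tau$ and variance $\eta s^2$, and it lies within $\sqrt\eta L$ of its mean w.h.p. By the Berry–Esseen theorem (Petrov 1975), its distribution function is uniformly within $O(\eta^{-1/2})$ of the Gaussian one.

On that range, $t\mapsto\{t/\Delta\}$ has total variation $O(1+\sqrt\eta L/\Delta)$. Replacing $\tau_n$ by a Gaussian thus changes $n\Sigma$ by $O(\sqrt\eta+\eta L/\Delta)$, which is small. Using $\{z\}-\frac12=-\sum_{j\ge1}\sin(2\pi jz)/(\pi j)$, we may replace $\Sigma$ in (31) by
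$$-\frac1\pi\sum_{j\ge1}\frac1j\,e^{-2\pi^2j^2\eta s^2/\Delta^2}\sin\frac{2\pi j\tau}{\Delta}.$$
After this replacement, $D(\Delta)/\eta$ has the form of the right side of (3).

**Step 5: transfer to the optimal cost.** In either control problem, fix a Markov decision rule for every period index. We claim that its cost is a $C^1$ function of $\Delta\in[1,H]$ whose derivative has Lipschitz constant at most $\eta^C$, uniformly over policies.

Indeed, the expected cost rate at time $t$ is a product of at most $H+1$ transition matrices applied to a linear function. In the single-queue problem we include $I$ in the state. Each differentiation in $\Delta$ inserts a generator with bounded rates and bounded jumps. The cost rate is therefore continuous and piecewise $C^2$ in $\Delta$, with derivatives of polynomial size and kinks only at $\Delta=t/k$. The times $t$ for which a kink lies in $[\Delta,\Delta+h]$ have measure $O(H^2h)$. Integrating over $t$ proves the claim.

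Let $U(\Delta)=\eta^2V_\eta(\Delta/\eta)$. Since $U$ is an infimum of such costs, $U(\Delta)-\eta^C\Delta^2$ is concave. So the one-sided derivatives exist and $U'_+\le U'_-$.

Take $h=\eta^{-C'}$ with $C'$ sufficiently large. Use at period $\Delta$ the single-queue policies that are optimal at $\Delta\pm h$. Together with Proposition 1, this gives
$$U'_+(\Delta)\ge\frac{U(\Delta+h)-U(\Delta)}h-o(1)\ge cD(\Delta+h)-o(1),$$
$$U'_-(\Delta)\le\frac{U(\Delta)-U(\Delta-h)}h+o(1)\le cD(\Delta-h)+o(1).$$
The explicit terms in the formula for $D$ have derivatives of polynomial size, so they change by $o(1)$ when $\Delta$ moves by $h$. Since $V_\eta'=U'/\eta$, formula (3) follows. ∎

## A.5. Section 5 Proofs

*Proof of Theorem 3.* Let
$$q=\exp\Big(-\frac{2\pi^2s^2}{\eta\delta^2}\Big)=\eta^{-(\delta^*_\eta/\delta)^2/4}.$$

(i) In this range the second term of (3) is at least $c'\eta^{-1/4}$. The series is $O(q)$, and $q\le\eta^{-1/(4(1-\xi)^2)}=o(\eta^{-1/4})$. The ratio of the error term to the second term is $O(\delta\sqrt\eta)=O(L^{-1/2})$. Both one-sided derivatives are therefore positive throughout the range.

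(ii) Apply Theorem 2 with $\alpha/2$ in place of $\alpha$. At $\delta=\tilde\delta/(k\pm\frac14)$, the first term of (3) equals
$$\mp\frac{x_1}\pi\Big(q-\frac{q^9}3+\frac{q^{25}}5-\cdots\Big).$$
The alternating sum is at least $2q/3$. For large $\eta$, both values of $\delta$ are at least $(1+\xi/2)\delta^*_\eta$.

If $\delta\le\eta^{-1/2}$, then $q\ge\eta^{-1/(4(1+\xi/2)^2)}$, while the other terms of (3) are $\tilde O(\eta^{-1/4})=o(q)$. If $\delta>\eta^{-1/2}$, then $q\ge e^{-2\pi^2s^2}$, while the other terms are $o(1)$. In both cases the first term determines the sign. The minimum of the continuous function $V_\eta$ between the two points is thus attained in the interior. ∎

*Proof of Corollary 1.* Let $k^*=\tilde\delta/\delta_\eta^*$ and take $\alpha=1/5$. By Theorem 3(ii), every valley with $\eta^{1/4}\le k\le k^*/(1+\xi)$ survives. By Theorem 3(i), none with $k^*/(1-\xi)+1\le k\le\eta/L^{31}$ survives. Since $\eta^{1/4}=o(k^*)$ and $\xi$ is arbitrary, the count is $(1+o(1))k^*$. Substituting the values of $s$ and $\tilde\delta$, and using $\log n\sim\log\eta$, gives the second expression. ∎
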